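# Second-order Fréchet normals at approximate minimizers in Asplund spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ng and Zheng proved a first-order fuzzy multiplier rule for approximate minimizers of $\|F(\cdot)\|$ over a closed set. In an Asplund space $X$ we strengthen it by a second-order condition along a closed subspace $E$, with Fréchet remainders and a norm estimate of optimal order. The case $E=\{0\}$ gives their fuzzy rule in Asplund spaces. We determine exactly which subspaces $E$ are admissible. If $E$ has a $C^2$ bump function, it is admissible if and only if it contains neither $c_0$ nor $\ell_2$. Thus the rule holds in all directions in $\ell_p$, $2<p<\infty$, although it fails in infinite-dimensional Hilbert spaces. Along admissible subspaces we also obtain a second-order sum rule, separation theorem and extremal principle.

*Keywords:* Outer $\epsilon$-minimizer; Fréchet subjet; Asplund space; Extremal principle; Theorem of sums

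## 1. Introduction

Since the work of Mordukhovich and Shao [14], the extremal principle has served as the separation theorem for nonconvex sets in Asplund spaces. Li, Ng and Zheng [11] traced this principle and several related results to the problem

$$\min_{x\in A}\|F(x)\|, \tag{MP}$$

where $F:X\to Y$ is strictly differentiable and $A$ is closed. They call $\bar x\in A$ an outer $\epsilon$-minimizer if $\|F(\bar x)\|<d(0,F(A))+\epsilon^2$ and $F$ has no zero in $A\cap B(\bar x,\epsilon)$. Their main result [11, Theorem 3.2] gives points $u\in A$ and $v$ within $\epsilon$ of $\bar x$, and a unit functional $y^*$ norming $F(v)$, such that $-y^*\circ\nabla F(v)$ is within $\epsilon$ of a normal to $A$ at $u$. The resulting separation theorem was refined by Zheng and Ng [18] and by Cuong and Kruger [4]; see also [5]. All these conditions are of first order.

In finite dimensions, curvatures can be matched as well as normals, by the Crandall–Ishii theorem of sums [2] and the sum rules of Deville and El Haddad [6] and Ioffe and Penot [9]. Deville and El Haddad also gave counterexamples in Hilbert space. There the standard substitute is a lemma of Lions [3,12], which leaves a quadratic error outside a finite-dimensional subspace. We know of no earlier infinite-dimensional space in which the sum rule for second-order Fréchet subjets has been proved.

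In this paper $X$ is an Asplund space, and the second-order directions form a closed subspace $E$ that we call *subquadratic* (Definition 2.2). Finite-dimensional spaces and the spaces $\ell_p$, $2<p<\infty$, are examples. Our main result, Theorem 3.6, retains the first-order conclusion of [11, Theorem 3.2(i)] with the same constants. It adds quadratic forms on $E$, supporting $\|F\|$ at $v$ and $A$ at $u$, whose sum satisfies a norm estimate of optimal order. The space $Y$ is arbitrary, and $F$ need only be locally Lipschitz and Gâteaux differentiable. Section 3 also gives the corresponding strengthenings of the Asplund space separation theorem of [4,18] and of the extended extremal principle of [15]. Section 4 shows that the assumptions on $X$ and $E$ are necessary. We do not treat the non-Asplund cases of [11] or its single-point assertion for complete subdifferentials.

The reduction to finite dimensions by partial minimization is Lions's idea [3,12]. The use of successive perturbations comes from smooth variational principles [1,7]. The role of asymptotic smoothness was suggested by [10].

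## 2. Preliminaries

All spaces are real Banach spaces. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\delta_A$ for the indicator function of $A$. Lower semicontinuous (lsc) functions take values in $\mathbb R\cup\{+\infty\}$. The space $\mathcal Q(E)$ of continuous quadratic forms on $E$ has the norm $\|Q\|=\sup_{\|e\|\le1}|Q(e)|$.

**Definition 2.1.** Let $E$ be a closed subspace of $X$ and let $f(x)$ be finite. A pair $(x^*,Q)\in X^*\times\mathcal Q(E)$ belongs to $\partial_E^2f(x)$ if, for every $\alpha>0$,

$$f(x+e+k)\ge f(x)+\langle x^*,e+k\rangle+Q(e)-\alpha(\|e\|^2+\|k\|)$$

for all sufficiently small $e\in E$ and $k\in X$. For $x\in A$ put $N_E^2(x,A)=\partial_E^2\delta_A(x)$.

The component $x^*$ is always a Fréchet subgradient, and for $E=\{0\}$ nothing more is required. For $E=X$ we obtain the usual subjet $\partial^2f(x)$, defined by
$$f(x+h)\ge f(x)+\langle x^*,h\rangle+Q(h)+o(\|h\|^2).$$
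In all cases $Q$ may be replaced by a pointwise smaller form.

A space $E$ is *2-smoothable* if, for some equivalent norm $|\cdot|$ and some $\kappa\ge2$,

$$|e+h|^2+|e-h|^2\le2|e|^2+\kappa|h|^2\qquad(e,h\in E). \tag{1}$$

Then $|\cdot|^2$ has a continuous homogeneous Fréchet derivative $J$ with $|J(e)|=2|e|$, and

$$|e+h|^2\le|e|^2+\langle J(e),h\rangle+\kappa|h|^2. \tag{2}$$

Such a space is reflexive.

**Definition 2.2.** A space $E$ is *subquadratic* if it is 2-smoothable and has the following property.

(F) For every Lipschitz $w:E\to\mathbb R$ and $\eta>0$ there are $y\in B(0,\eta)$, $\delta\in(0,\eta)$ and a closed finite-codimensional subspace $V$ such that $w(y+v)\ge w(y)-\eta\delta^2$ for all $v\in V$ with $\|v\|\le\delta$.

This notion is invariant under isomorphisms. Finite-dimensional spaces satisfy (F) with $V=\{0\}$. Further criteria are given in Section 4.2.

We use the fact that a Lipschitz function on an Asplund space is Fréchet subdifferentiable on a dense set [13, Chapter 2]. We also need the finite-dimensional sum rule.

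**Lemma 2.3** (see [6,9]). *Let $\gamma_1,\gamma_2$ be lsc functions on a finite-dimensional space, finite at $\hat\xi_1,\hat\xi_2$ respectively. Suppose that $\gamma_1(\hat\xi_1+\cdot)+\gamma_2(\hat\xi_2+\cdot)$ has a local minimum at $0$. Then there are $\xi_i$ and $(q_i,P_i)\in\partial^2\gamma_i(\xi_i)$ for which*
$$\|\xi_i-\hat\xi_i\|,\quad|\gamma_i(\xi_i)-\gamma_i(\hat\xi_i)|,\quad\|q_1+q_2\|,\quad\|P_1+P_2\|$$
*are all as small as we wish.*

Infinite values cause no difficulty here, since $\gamma_i$ may be truncated at $\gamma_i(\hat\xi_i)+1$.

## 3. Second-order fuzzy results in Asplund spaces

Throughout this section, **$X$ is an Asplund space and $E$ is a closed subquadratic subspace of $X$**. Unless stated otherwise, $C$ denotes constants depending only on the normed space $E$.

### 3.1. Perturbation and the sum rule

It is convenient to work in $W=E\times X$, with norm $|e|+\|k\|$. For $h=(e,k)$ put
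$$\nu(h)=(|e|^2+\|k\|)^{1/2},\qquad D(x,r)=\{y\in W:\nu(y-x)\le r\}.$$
The function $\nu$ is subadditive, and $\|h\|\le2\nu(h)$ when $\nu(h)\le1$. If $c_E$ is the first component of $c\in W$, then (2) gives

$$\nu(c+h)^2\le\nu(c)^2+\langle J(c_E),e\rangle+\kappa\nu(h)^2. \tag{3}$$

For a function $f$ on $W$, let $\mathcal Jf(x)$ consist of all $(p,Q)\in W^*\times\mathcal Q(E)$ with
$$f(x+h)\ge f(x)+p(h)+Q(e)+o(\nu(h)^2).$$
Put $\Sigma(e,k)=e+k$. If $f$ is a function on $X$, every Fréchet subgradient of $f\circ\Sigma$ vanishes on $\ker\Sigma$. Hence

$$\mathcal J(f\circ\Sigma)(c)=\{(x^*\circ\Sigma,Q):(x^*,Q)\in\partial_E^2f(\Sigma c)\}. \tag{4}$$

**Lemma 3.1.** *Let $w$ be $L$-Lipschitz near $c\in W$ and let $\eta>0$. There are $y\in D(c,\eta)$, $\delta\in(0,\eta)$, a closed finite-codimensional subspace $V$ of $E$, and $z^*\in X^*$ with $\|z^*\|\le L$, such that*

$$w(y+(v,k))\ge w(y)+z^*(k)-\eta\delta^2\qquad(v\in V,\ |v|\le2\delta,\ \|k\|\le\delta^2). \tag{5}$$

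**Proof.** We may assume that $c=0$ and that $w$ is $L$-Lipschitz on $W$. Put $\alpha=\eta/4$. Choose a Fréchet subgradient $z^*$ of $w(0,\cdot)$ at a point $z_1$ close to $0$. For a small $s>0$,
$$w(0,z_1+z)\ge w(0,z_1)+z^*(z)-\alpha\|z\|\qquad(\|z\|\le s).$$
Define a Lipschitz function on $E$ by
$$\psi(e)=\inf_{\|z\|\le s}\{w(e,z_1+z)-z^*(z)+2\alpha\|z\|\}.$$
By (F) there are arbitrarily small $e_1$ and $\delta$, and a corresponding $V$, such that $\psi(e_1+v)\ge\psi(e_1)-\alpha\delta^2$ for $v\in V$, $|v|\le2\delta$.

Let $z_2$ attain the infimum $\psi(e_1)$ within $\alpha\delta^2$. Comparison with $z=0$ gives $\alpha\|z_2\|\le2L|e_1|+\alpha\delta^2$, so we may assume $\|z_2\|+\delta^2\le s$. Put $y=(e_1,z_1+z_2)$. Testing $\psi(e_1+v)$ with $z=z_2+k$ yields
$$w(y+(v,k))\ge w(y)+z^*(k)-2\alpha\|k\|-2\alpha\delta^2,$$
which implies (5). □

The next lemma turns an inequality at a single scale into an exact subjet. No bump function is assumed.

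**Lemma 3.2.** *Let $f$ be lsc on $W$ and finite at $x$. Let $K>0$, $0<r\le1$ and $(p,Q)\in W^*\times\mathcal Q(E)$ satisfy*
$$f(x+h)\ge f(x)+p(h)+Q(e)-Kr^2\qquad(\nu(h)\le r).$$
*Then there are $u\in D(x,r)$ and $(p',Q')\in\mathcal Jf(u)$ with*
$$\|p'-p\|\le C(K+r\|Q\|),\qquad\|Q'-Q\|\le CK,$$
*and $f(u)\le f(x)+Cr(K+\|p\|+\|Q\|)$.*

**Proof.** After subtracting the polynomial we may assume $p=0$ and $Q=0$.

*Step 1: halving $K$.* The function
$$w(y)=\inf_{b\in D(x,r)}\{f(b)+8K\nu(b-y)^2\}$$
is $32K$-Lipschitz near $x$. Apply Lemma 3.1 at $x$ with a small $\eta\le K/6$. Let $x'$ attain the infimum $w(y)$ within $\eta\delta^2$, and put $c=x'-y$. Then
$$f(x')+8K\nu(c)^2\le f(x)+8K\eta^2+\eta\delta^2.$$
Since $f(x')\ge f(x)-Kr^2$, for small $\eta$ we have

$$\nu(c)\le r/2,\quad\nu(x'-x)\le r/2,\quad\delta\le r/4,\quad f(x')\le f(x)+Kr^2. \tag{6}$$

Put $j=8KJ(c_E)$, and shrink $V$ so that $j|_V=0$.

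Let $\nu(h)\le\delta$ and $v\in V$, $|v|\le2\delta$. Test $w(y+(v,k))$ with $b=x'+h$. By (3) and (5),
$$f(x'+h)+j(e)-z^*(k)+8K\kappa|e-v|^2\ge f(x')-2\eta\delta^2.$$
Minimizing over $v$ replaces $|e-v|^2$ by $s(e)$, the square of the quotient norm of $e$ in $E/V$.

This quotient is finite-dimensional and inherits (1). Convolve $s$ on $E/V$ with an even smooth probability density of small support, and subtract the value at $0$. We obtain an even convex $C^\infty$ function $\sigma\ge0$ on $E$ with
$$\sigma(0)=0,\qquad0\le\sigma''(e)(a,a)\le\kappa|a|^2,\qquad8K\kappa(s-\sigma)\le\eta\delta^2.$$
Set $\theta(h)=j(e)-z^*(k)+8K\kappa\sigma(e)$. Then

$$|\theta(h)|\le CK(r\nu(h)+\nu(h)^2),\qquad\|\theta'(0)\|+\sup\|\theta''\|\le CK, \tag{7}$$

$$f(x'+h)+\theta(h)\ge f(x')-\tfrac12K\delta^2\qquad(\nu(h)\le\delta). \tag{8}$$

Testing $w(y)$ itself with $b=x'+h$, and using (3) and $\sigma\ge0$, we also get

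$$f(x'+h)+\theta(h)\ge f(x')-K\delta^2-CK\nu(h)^2\qquad(x'+h\in D(x,r)). \tag{9}$$

*Step 2: iteration.* By (8), Step 1 applies again to $(f+\theta(\cdot-x'),x',\delta,K/2)$. Starting from $(f,x,r,K)$, we obtain quadruples $(f_n,x_n,r_n,K_n)$ with
$$K_n=2^{-n}K,\qquad f_{n+1}=f_n+\theta_n(\cdot-x_{n+1}).$$
By (6), $x_n$ converges to a point $u$ with $\nu(u-x_n)\le2r_n/3$.

Put $g_n=\sum_{i\ge n}\theta_i(\cdot-x_{i+1})$ and $g=g_0$, so that $f+g=f_n+g_n$. By (7), $g$ is the sum of a $C^2$ function of the first variable and a continuous linear function of the second, and $\|g'(u)\|+\|g''(u)\|\le CK$. Also by (7),

$$|g_n(y)|\le CK_nt^2\qquad\text{if }\nu(y-u)\le t\text{ and }t\ge r_n/3. \tag{10}$$

By (6), $f_i(x_i)\le f_n(x_n)+2K_nr_n^2$ for $i\ge n$. Since $g_i(x_i)\to0$, lower semicontinuity gives

$$(f+g)(u)\le f_n(x_n)+2K_nr_n^2. \tag{11}$$

For $y\ne u$ close to $u$, put $t=\nu(y-u)$ and choose $n$ with $r_{n+1}/3<t\le r_n/3$. Then $y\in D(x_n,r_n)$ and $\nu(y-x_{n+1})\le3t$. Using (9) at stage $n$, and (10) and (11) with index $n+1$, we find
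$$(f+g)(y)\ge(f+g)(u)-CK_nt^2.$$
As $t\to0$ we have $n\to\infty$. Thus $(0,0)\in\mathcal J(f+g)(u)$, and the Taylor expansion of $-g$ at $u$ supplies $(p',Q')$. The bound on $f(u)$ follows from (10) and (11) with $n=0$. □

**Theorem 3.3.** *Let $f_1,\dots,f_m$ be lsc on $X$, all but one of them Lipschitz near $x$. Let $(x^*,Q)\in\partial_E^2(\sum_if_i)(x)$ and $\eta>0$. Then there are $x_i\in B(x,\eta)$ and $(x_i^*,Q_i)\in\partial_E^2f_i(x_i)$ such that*
$$|f_i(x_i)-f_i(x)|<\eta,\qquad\Big\|\sum_ix_i^*-x^*\Big\|<\eta,\qquad\Big\|\sum_iQ_i-Q\Big\|<\eta.$$

**Proof.** By induction it suffices to treat $m=2$. Pass to $W$ by (4), translate, and subtract the polynomial from the Lipschitz summand $f_1$. We may then assume $f_1(0)=f_2(0)=0$ and $(0,0)\in\mathcal J(f_1+f_2)(0)$. It is enough to obtain errors that tend to $0$ with $\eta\in(0,1)$.

*Step 1: a coupling of finite rank.* Fix a Lipschitz constant $L$ for $f_1$ near $0$. Choose $R\in(0,\eta)$ so that it is valid on $D(0,3R)$ and $f_1+f_2\ge-\eta\nu^2$ on $D(0,R)$. Put
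$$w(y)=\inf_{b\in D(0,R)}\{f_1(b+y)+f_2(b)+2\eta\nu(b)^2\}.$$
Then $w(0)=0$ and $w$ is $L$-Lipschitz near $0$. Lemma 3.1 gives (5) with $y$ and $\delta$ arbitrarily small. Define
$$\pi(e,k)=(e+V,z^*(k))\in(E/V)\times\mathbb R,\qquad\theta(\xi,t)=L|\xi|-t.$$
By (5) and the Lipschitz property,

$$w(y+h)+\theta(\pi h)\ge w(y)-\eta\delta^2\qquad(\nu(h)\le\delta). \tag{12}$$

Let $b$ attain $w(y)$ within $\eta\delta^2$. Then $\eta\nu(b)^2\le2L\|y\|+\eta\delta^2$, so we may assume $\nu(b)+\nu(y)+\delta\le R$. For $\nu(h)\le\delta/2$ put
$$\begin{aligned}g_1(h)&=f_1(b+y+h)+64\eta\nu(h)^2,\\ g_2(h)&=f_2(b+h)+2\eta\nu(b+h)^2+64\eta\nu(h)^2,\end{aligned}$$
and put $g_i=+\infty$ elsewhere. Let $\Phi(h_1,h_2)=g_1(h_1)+g_2(h_2)+\theta(\pi h_1-\pi h_2)$. Inequality (12) with $h=h_1-h_2$ gives
$$\Phi(h_1,h_2)\ge\Phi(0,0)-2\eta\delta^2+64\eta(\nu(h_1)^2+\nu(h_2)^2).$$
Consequently,

$$\Phi(h_1,h_2)<\Phi(0,0)+\eta\delta^2\quad\Longrightarrow\quad\nu(h_1),\nu(h_2)\le\delta/4. \tag{13}$$

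*Step 2: the finite-dimensional rule.* Let $\gamma_i$ be the lsc hull of $\xi\mapsto\inf\{g_i(h):\pi h=\xi\}$. It is proper, is bounded below and has bounded domain. Therefore
$$\Gamma(\xi_1,\xi_2)=\gamma_1(\xi_1)+\gamma_2(\xi_2)+\theta(\xi_1-\xi_2)$$
attains its minimum, which is at most $\Phi(0,0)$. The last term is unchanged when both variables are translated by the same vector, so Lemma 2.3 applies at a minimizer.

We obtain $(q_i,P_i)\in\partial^2\gamma_i(\xi_i)$ with $\Gamma(\xi_1,\xi_2)<\Phi(0,0)+\eta\delta^2$, such that $p_i=q_i\circ\pi$ and $Q_i(e)=P_i(\pi(e,0))$ satisfy
$$\|p_1+p_2\|+\|Q_1+Q_2\|<\eta.$$

*Step 3: return to $W$.* Choose $h_i^n$ with $\pi h_i^n\to\xi_i$ and $g_i(h_i^n)\to\gamma_i(\xi_i)$. For large $n$ the premise of (13) holds. For $\nu(h)\le r$ we have $P_i(\pi h)=Q_i(e)+O(r^3)$. Hence, for every sufficiently small $r\le\delta/4$ and all large $n$,
$$g_i(h_i^n+h)\ge\gamma_i(\pi h_i^n+\pi h)\ge g_i(h_i^n)+p_i(h)+Q_i(e)-\eta r^2\qquad(\nu(h)\le r).$$
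Put $c_1=b+y+h_1^n$ and $c_2=b+h_2^n$. Applying (3) to the $\nu^2$ terms of $g_i$, we find $\ell_i\in W^*$ with $\|\ell_i\|\le C\eta$ and
$$f_i(c_i+h)\ge f_i(c_i)+(p_i-\ell_i)(h)+Q_i(e)-C\eta r^2\qquad(\nu(h)\le r).$$
For small $r$, Lemma 3.2 gives $u_i\in D(0,R)$ and an element of $\mathcal Jf_i(u_i)$ within $C\eta$ of $(p_i,Q_i)$.

It remains to control $f_2(u_2)$. The premise of (13) gives
$$f_2(c_2)\le w(y)+2\eta\delta^2-f_1(c_1)-\theta(\pi h_1^n-\pi h_2^n)=O(R).$$
For small $r$ we also have $f_2(u_2)\le f_2(c_2)+\eta$. Lower semicontinuity at $0$ gives the lower estimate. □

### 3.2. Outer minimizers

**Lemma 3.4.** *Let $f$ be proper, lsc and bounded below on $X$. For $a>0$ let $w(y)=\inf_x\{f(x)+a\|x-y\|\}$. If $(p,Q)\in\partial_E^2w(y)$ and $\eta>0$, there are $x$ and $(p',Q')\in\partial_E^2f(x)$ with*
$$f(x)+a\|x-y\|<w(y)+\eta,\qquad\|p'-p\|+\|Q'-Q\|<\eta.$$

**Proof.** Fix a small $K>0$. For small $r$,
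$$w(y+\Sigma h)\ge w(y)+p(\Sigma h)+Q(e)-Kr^2/2\qquad(\nu(h)\le r).$$
Let $x_0$ attain $w(y)$ within $Kr^2/2$. For these $h$,
$$f(x_0+\Sigma h)\ge w(y+\Sigma h)-a\|x_0-y\|\ge f(x_0)+p(\Sigma h)+Q(e)-Kr^2.$$
Now apply Lemma 3.2 and (4). □

**Lemma 3.5.** *Let $f$ be proper, lsc and bounded below on $X$. Let $\epsilon,\lambda>0$, $\tau\in(0,1)$ and $f(\bar x)\le\inf f+(1-\tau)\epsilon\lambda$. There are $x\in B(\bar x,\lambda)$ and $(p,R)\in\partial_E^2f(x)$ with*
$$f(x)<\inf f+\epsilon\lambda,\qquad\|p\|<\epsilon,\qquad\|R\|<\frac{C\epsilon}{\tau\lambda}.$$

**Proof.** Put $a=(1-\tau/4)\epsilon$ and $s=\tau\lambda/4$, and define $w$ as in Lemma 3.4. The function $\tilde w(x)=w(\bar x+sx)/(as)$ is 1-Lipschitz. Fix $r_0\in(0,1]$, depending only on $E$, with $\|\Sigma h\|\le1$ on $D(0,r_0)$.

Apply Lemma 3.2 to $\tilde w\circ\Sigma$ at $0$, with the zero polynomial, $r=r_0$ and $K=r_0^{-2}$. After rescaling we get $y\in\overline B(\bar x,s)$ and $(p_0,R_0)\in\partial_E^2w(y)$ with $\|R_0\|\le Ca/s$. Since $w$ is $a$-Lipschitz, $\|p_0\|\le a<\epsilon$.

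Lemma 3.4 gives $(p,R)\in\partial_E^2f(x)$ within $\eta$ of $(p_0,R_0)$, where
$$f(x)+a\|x-y\|<\inf f+(1-\tau)\epsilon\lambda+as+\eta.$$
Since $(1-\tau)/(1-\tau/4)\le1-3\tau/4$, this implies $\|x-\bar x\|<(1-\tau/4)\lambda+\eta/a$. All the assertions follow for small $\eta$. □

We now prove the main result.

**Theorem 3.6.** *Let $X$ be an Asplund space and $E$ a closed subquadratic subspace. There is a constant $C$, depending only on $E$, with the following property.*

*Let $Y$ be a Banach space, let $F:X\to Y$ be locally Lipschitz and Gâteaux differentiable, and let $A\subseteq X$ be closed. Suppose that $\bar x\in A$, $\epsilon,\lambda>0$ and $\tau\in(0,1)$ satisfy*

$$\|F(\bar x)\|\le d(0,F(A))+(1-\tau)\epsilon\lambda,\qquad0\notin F(A\cap B(\bar x,\lambda)). \tag{14}$$

*Then there are $u\in A\cap B(\bar x,\lambda)$, $v\in B(\bar x,\lambda)$, a unit functional $y^*\in Y^*$, $u^*\in X^*$ and $P,Q\in\mathcal Q(E)$ such that*

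$$\langle y^*,F(v)\rangle=\|F(v)\|\ne0,\qquad\|F(u)\|<d(0,F(A))+\epsilon\lambda, \tag{15}$$

$$(y^*\circ\nabla F(v),P)\in\partial_E^2\|F(\cdot)\|(v),\qquad(u^*,Q)\in N_E^2(u,A), \tag{16}$$

$$\|y^*\circ\nabla F(v)+u^*\|<\epsilon,\qquad\|P+Q\|<\frac{C\epsilon}{\tau\lambda}. \tag{17}$$

*Moreover, given $\eta>0$ and $\rho\in(0,1)$, we may require $\|u-v\|<\eta$ and $\langle y^*,F(u)\rangle>\rho\|F(u)\|$.*

**Proof.** Lemma 3.5, applied to $f=\|F(\cdot)\|+\delta_A$, gives $x\in A\cap B(\bar x,\lambda)$ and $(p,R)\in\partial_E^2f(x)$. By (14), $F(x)\ne0$.

Theorem 3.3 gives $u,v$ arbitrarily close to $x$, together with $(v^*,P)\in\partial_E^2\|F(\cdot)\|(v)$ and $(u^*,Q)\in N_E^2(u,A)$ whose sum is arbitrarily close to $(p,R)$. The strict inequalities of Lemma 3.5 therefore persist, and $F(v)\ne0$.

By Gâteaux differentiability and convexity of the norm,
$$\langle v^*,h\rangle\le\|F(v)+\nabla F(v)h\|-\|F(v)\|\qquad(h\in X).$$
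The convex chain rule gives $v^*=y^*\circ\nabla F(v)$ for some $y^*\in\partial\|\cdot\|(F(v))$. This proves (15)–(17). The last assertion holds when $u$ and $v$ are close enough to $x$, because
$$\langle y^*,F(u)\rangle\ge\|F(u)\|-2\|F(u)-F(v)\|.\qquad\square$$

**Remark 3.7.** Strictly differentiable maps are locally Lipschitz and Gâteaux differentiable. An outer $\epsilon$-minimizer satisfies (14) with $\lambda=\epsilon$ and some $\tau$. Thus $E=\{0\}$ gives [11, Theorem 3.2(i)] for Fréchet normals.

On Asplund spaces it gives that statement for every abstract subdifferential of [11]. Indeed, $\delta_A-u^*+\eta\|\cdot-u\|$ has a local minimum at $u$ for each $\eta>0$. Axioms (P1), (P2), (P6) and (P7) of [11] then put $u^*$ within $2\eta$ of an abstract normal at a nearby point.

**Remark 3.8.** Suppose also that $F$ is $C^2$ and the norm of $Y$ is Gâteaux smooth. Expanding $\|F(v+te)\|$ in (16) and using (17) gives the Lagrangian condition
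$$\tfrac12\langle y^*,F''(v)(e,e)\rangle+Q(e)\ge-\frac{C\epsilon}{\tau\lambda}\|e\|^2\qquad(e\in E\cap\ker\nabla F(v)).$$

**Remark 3.9.** The order $\epsilon/(\tau\lambda)$ is optimal. Let $X=E=Y=\mathbb R$, $\tau\le1/2$, $A=[-\lambda,\lambda]$ and $\bar x=0$. Let $F$ be even, with $F(0)=2\epsilon\lambda$ and $F'(x)=-\epsilon\min\{1,x/(2\tau\lambda)\}$ for $x\ge0$. Then (14) holds. Since $u$ is interior to $A$, we have $u^*=0$ and $Q\le0$. The first inequality in (17) forces $|v|<2\tau\lambda$, and so $\|P+Q\|\ge\epsilon/(4\tau\lambda)$.

### 3.3. Separation results

Let $m\ge2$. Give $X^m$ and $X^{m-1}$ any norms generating the product topologies, and give their duals the dual norms. Let $A=\prod_{i=1}^mA_i$, where each $A_i\subseteq X$ is closed. We identify the subspace $\Delta=\{(e,\dots,e):e\in E\}$ with $E$.

**Lemma 3.10.** *Let $(u^*,R)\in N_\Delta^2(u,A)$ and $\eta>0$. There are $x_i\in A_i\cap B(u_i,\eta)$ and $(z_i^*,Q_i)\in N_E^2(x_i,A_i)$ with $\|z_i^*-u_i^*\|<\eta$ and $\|\sum_iQ_i-R\|<\eta$.*

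**Proof.** Assume $u=0$ and put $a=\eta/2$. Each $u_i^*$ is a Fréchet normal to $A_i$ at $0$. Hence, for a small $s\in(0,\eta)$, the functions $f_i=\delta_{A_i\cap\overline B(0,s)}-u_i^*$ satisfy $f_i\ge-\frac a2\|\cdot\|$. Put $w_i(y)=\inf_b\{f_i(b)+a\|b-y\|\}$. Then $w_i(0)=0$, $w_i(y)\le a\|y\|$, and for $\beta\ge0$,

$$f_i(b)+a\|b-y\|\le a\|y\|+\beta\quad\Longrightarrow\quad\|b\|\le4\|y\|+2\beta/a. \tag{18}$$

In particular, the infimum may be restricted to $\|b\|\le4\|y\|$.

Let $\alpha\in(0,a)$. For small $e\in E$, $k\in X$ and $b_i\in A_i$, Definition 2.1 gives
$$\begin{aligned}\sum_if_i(b_i)&\ge R(e)-\alpha\Big(\|e\|^2+\sum_i\|b_i-e\|\Big)\\&\ge R(e)-\alpha(\|e\|^2+m\|k\|)-a\sum_i\|b_i-e-k\|.\end{aligned}$$
Thus $(0,R)\in\partial_E^2(\sum_iw_i)(0)$.

Apply Theorem 3.3 to the $a$-Lipschitz functions $w_i$, and then Lemma 3.4. We get $(p_i,Q_i)\in\partial_E^2f_i(x_i)$ with $\|p_i\|<\eta$ and $\|\sum_iQ_i-R\|<\eta$. By (18) we may arrange $\|x_i\|<s$. Take $z_i^*=u_i^*+p_i$. □

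**Theorem 3.11.** *Let $\bigcap_iA_i=\emptyset$ and $F(x)=(x_2-x_1,\dots,x_m-x_1)$. Let $\epsilon,\lambda>0$ and $\tau,\rho\in(0,1)$, and let $\bar x\in A$ satisfy $\|F(\bar x)\|\le d(0,F(A))+(1-\tau)\epsilon\lambda$. Then there are $x\in A\cap B(\bar x,\lambda)$, $x^*\in(X^*)^m$ and $(z_i^*,Q_i)\in N_E^2(x_i,A_i)$ such that*
$$\sum_{i=1}^mx_i^*=0,\qquad\|(x_2^*,\dots,x_m^*)\|=1,\qquad\sum_{i=2}^m\langle x_i^*,x_1-x_i\rangle>\rho\|F(x)\|,$$
$$\|z^*-x^*\|<\epsilon,\qquad\Big\|\sum_{i=1}^mQ_i\Big\|<\frac{C\epsilon}{\tau\lambda}.$$
*Here $C$ depends only on $E$ and the norm of $X^m$.*

**Proof.** Apply Theorem 3.6 in $X^m$ along $\Delta$, and put $x^*=-y^*\circ F$. The three relations in the first line hold with $u$ in place of $x$, and $\|u^*-x^*\|<\epsilon$.

Since $\|F(\cdot)\|$ is constant along $\Delta$, we have $P\le0$. Hence $(u^*,P+Q)\in N_\Delta^2(u,A)$. Apply Lemma 3.10 with $\eta$ small enough to preserve all the strict inequalities. □

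For $E=\{0\}$ this is [4, Theorem 3.1(ii)] for the norms considered here. We next strengthen the extended extremal principle of [15].

Let $S_i$ be closed-valued multifunctions from metric spaces into $X$. A point $\bar x\in\bigcap_iS_i(\bar s_i)$ is *extremal* if, for some $r>0$, there are $s_i$ arbitrarily close to $\bar s_i$ with $d(\bar x,S_i(s_i))$ arbitrarily small and $B(\bar x,r)\cap\bigcap_iS_i(s_i)=\emptyset$.

**Corollary 3.12.** *If $\bar x$ is extremal and $\eta>0$, there are $s_i$ within $\eta$ of $\bar s_i$, points $x_i\in S_i(s_i)\cap B(\bar x,\eta)$ and pairs $(z_i^*,Q_i)\in N_E^2(x_i,S_i(s_i))$ with*
$$\sum_i\|z_i^*\|=1,\qquad\Big\|\sum_iz_i^*\Big\|+\Big\|\sum_iQ_i\Big\|<\eta.$$

**Proof.** Use maximum norms on the products. Fix $0<\lambda<\min\{\eta,r\}/8$, and then $\epsilon\in(0,1/2)$ with $2\epsilon(1+2C/\lambda)<\eta$. Choose $s_i$ as in the definition, together with $\bar x_i\in S_i(s_i)\cap B(\bar x,\epsilon\lambda/4)$.

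Apply Theorem 3.11 with $\tau=1/2$ to $A_i=S_i(s_i)\cap\overline B(\bar x,r/2)$. The resulting points lie in $B(\bar x,2\lambda)$, so the truncation does not affect the normals. Finally, divide the pairs by $\sum_i\|z_i^*\|$, which exceeds $1/2$. □

## 4. Sharpness of the assumptions

### 4.1. A characterization

**Lemma 4.1.** *Let $E$ be 2-smoothable and contain no isomorphic copy of $\ell_2$. If every Lipschitz function on $E$ has a nonempty subjet on a dense set, then $E$ is subquadratic.*

**Proof.** It suffices to show that for each $Q\in\mathcal Q(E)$ and $c>0$ we have $|Q|\le c|\cdot|^2$ on some closed finite-codimensional subspace. Indeed, (F) then follows by restricting a subjet $(p,Q)$ to the intersection of that subspace with $\ker p$.

Suppose this fails for some $Q$ and $c$. Choose inductively $h_n$ with $|h_n|=1$ and $|Q(h_n)|>c$, orthogonal to $h_1,\dots,h_{n-1}$ for the symmetric bilinear form of $Q$, and such that
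$$|\langle J(x),h_n\rangle|\le2^{-n}|x|\qquad(x\in\operatorname{span}\{h_i:i<n\}).$$
Finitely many linear conditions ensure the last requirement, since $J$ maps the unit sphere of the span onto a compact set.

By (2), $|x+th_n|^2\le(1+2^{-n})|x|^2+(\kappa+1)t^2$ for $x$ in that span. Hence $|\sum t_nh_n|^2\le3(\kappa+1)\sum t_n^2$. Along a subsequence on which $Q(h_n)$ has constant sign, we also have $|Q(\sum t_nh_n)|\ge c\sum t_n^2$. This subsequence spans a copy of $\ell_2$, a contradiction. □

**Theorem 4.2.** *For a closed subspace $E$ of an arbitrary Banach space $X$, the following are equivalent.*

(i) *$X$ is Asplund and $E$ is subquadratic.*

(ii) *For some $C$, the conclusion of Theorem 3.6 holds whenever (14) holds with $\tau=1/2$, $A$ is closed, and $F$ is a continuous affine map into a Banach space.*

(iii) *$X$ is Asplund, $E$ is 2-smoothable and contains no copy of $\ell_2$, and every Lipschitz function on $E$ has a nonempty subjet on a dense set.*

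**Proof.** Theorem 3.6 gives (i)⇒(ii), and Lemma 4.1 gives (iii)⇒(i). Assume (ii). In Steps 1–3 we may suppose $E\ne\{0\}$. Fix unit vectors $e_0\in E$ and $t^*\in X^*$ with $t^*(e_0)=1$, and put $H=E\cap\ker t^*$.

*Step 1: subjets on subspaces of $H$.* Let $G\subseteq H$ be a closed subspace and let $f$ be Lipschitz on a ball $U=\overline B_G(x,r)$. Suppose $f(x)\le\inf_Uf+\gamma/2$, where $\gamma>0$. We claim that there are $z\in B_G(x,r)$ and $(q,T)\in\partial^2f(z)$ with

$$f(z)<\inf_Uf+\gamma,\qquad\|T\|\le64C\gamma/r^2. \tag{19}$$

Multiply $f$ and $\gamma$ by a small positive number, and add a constant to $f$. We may thus assume that $f$ is 1-Lipschitz, $\gamma\le r/4$ and $\inf_Uf>r$. Apply (ii) with
$$F=t^*,\quad A=\{b+f(b)e_0:b\in U\},\quad\bar x=x+f(x)e_0,\quad\lambda=r/2,\quad\epsilon=2\gamma/r.$$
Then $u=z+f(z)e_0$ with $\|z-x\|<r$, and (15) gives the first part of (19). Near $v$ we have $|F|=t^*$, so $y^*=1$ and $P\le0$. Thus $R=P+Q$ satisfies $(u^*,R)\in N_E^2(u,A)$ and $\|R\|\le8C\gamma/r^2$.

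Put $\mu=-u^*(e_0)>1/2$ and $q=u^*|_G/\mu$, so that $\|q\|\le1$. Define
$$T(h)=R(h+q(h)e_0)/\mu,\qquad\xi(h)=f(z+h)-f(z)-q(h).$$
The normal inequality at $u$ gives, for some constant $c$,
$$\xi(h)+c\|h\|\,|\xi(h)|\ge T(h)+o(\|h\|^2).$$
Dividing by $1\pm c\|h\|$ according to the sign of $\xi(h)$, we get $\xi(h)\ge T(h)+o(\|h\|^2)$. Since $\|T\|\le8\|R\|$, the claim follows.

*Step 2: $E$ is 2-smoothable.* We use Perron's method (cf. [2]) and a convexification in the spirit of [17]. Fix $K>672\cdot64\,C$. Call $\omega$ *$K$-concave* if $t\mapsto\omega(x+th)-K\|h\|^2t^2$ is concave for all $x,h$.

Let $G\subseteq H$ be finite-dimensional and let $M>0$. Let $\omega$ be the infimum of all $K$-concave functions on $G$ that majorize $\min\{\|\cdot\|^2,M\}$. Then $\omega$ is $K$-concave and $0\le\omega\le M$. These two properties, used along lines, show that $\omega$ is Lipschitz. We prove that $\omega\le16\|\cdot\|^2$.

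Otherwise $\omega-16\|\cdot\|^2$ has a positive maximum at some $x$. Put $r=\sqrt{\omega(x)}/40$. Then $\|x\|\le10r$, and $\omega\le\omega(x)+336r^2$ on $\overline B_G(x,r)$. Apply Step 1 to $-\omega$ with $\gamma=672r^2$. We obtain a point $z$ with $\omega(z)>928r^2>\|z\|^2$ and an expansion
$$\omega(z+h)\le\omega(z)+q(h)+T(h)+o(\|h\|^2),\qquad\|T\|<K.$$
Choose a positive definite form $T_0$ on $G$ with $\|T+T_0\|<K$, and put
$$\chi(z+h)=\omega(z)+q(h)+T(h)+T_0(h)-\beta.$$
For small $s>0$, and then small $\beta>0$, we have $\chi>\|\cdot\|^2$ on $\overline B_G(z,2s)$, and $\chi(z+h)>\omega(z+h)$ for $s\le\|h\|\le2s$. Replace $\omega$ by $\min\{\omega,\chi\}$ on this ball. Since concavity is a local property, the result is a $K$-concave majorant. It is smaller than $\omega$ at $z$, a contradiction.

Take a pointwise limit along an ultrafilter as $G$ and $M$ increase. This gives a function $\Omega$ on $H$ with
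$$\|x\|^2\le\Omega(x)\le16\|x\|^2,\qquad\Omega(x+h)+\Omega(x-h)\le2\Omega(x)+2K\|h\|^2.$$
Both properties survive the passage to $\inf_{t\ne0}t^{-2}\Omega(tx)$. They also survive the passage to the convex envelope, as one sees by translating all points of a convex combination by $\pm h$. The resulting function is even, convex and 2-homogeneous, so it is the square of an equivalent norm satisfying (1). Hence $H$ and $E$ are 2-smoothable.

*Step 3: $E$ contains no copy of $\ell_2$.* The obstruction in Hilbert space is known [6]; we use the standard example $\sum(x_n^+)^2$. Suppose $b_0,b_1,\dots\in E$ is equivalent to the unit vector basis of $\ell_2$, with closed span $E_0$. Define
$$\phi_0\Big(\sum_{n\ge0}x_nb_n\Big)=x_0+\sum_{n\ge1}(x_n^+)^2.$$
Let $L$ exceed the supremum of $\|\phi_0'\|$ on the unit ball of $E_0$, and put
$$\phi(x)=\min_{b\in E_0}\{\phi_0(b)+L\|x-b\|\}\qquad(x\in X).$$
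The minimum exists by coercivity and reflexivity. The function $\phi$ is convex and $L$-Lipschitz, and it equals $\phi_0$ on the unit ball of $E_0$.

Let $I=\{(z,z^*):\|z\|\le1,\ z^*\in\partial\phi(z)\}$. The affine map $F:X\to\ell_\infty(I)$ with coordinates $4L+\phi(z)+\langle z^*,x-z\rangle$ satisfies $\|F\|=4L+\phi>0$ on the unit ball. Apply (ii) with
$$A=\{b\in E_0:\|b\|\le1,\ \phi_0(b)=0\},\qquad\bar x=0,\qquad\lambda=1,$$
and any $\epsilon>0$.

Let $b$ attain the minimum defining $\phi(v)$. For $h\in E_0$ we have $\phi_0(b+h)-\phi_0(b)\ge\phi(v+h)-\phi(v)$. So $(y^*\circ\nabla F(v),P)$ restricts to a subjet of $\phi_0$ at $b$. In particular, its linear part equals $1$ at $b_0$. Test this subjet with $h=-sb_n$, let $n\to\infty$, and then let $s\downarrow0$. Since $b_n\to0$ weakly and $\phi_0(b-sb_n)\to\phi_0(b)$, we get
$$\limsup_nP(b_n)\le0.$$

Next, $t_n=\phi_0(u+sb_n)\to s^2$, and $u+sb_n-t_nb_0\in A$ for small $s>0$ and large $n$. Testing $(u^*,Q)$ at these points and taking the same limits gives
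$$\limsup_nQ(b_n)\le u^*(b_0)\le-1+\epsilon\|b_0\|.$$
For small $\epsilon$, these two estimates contradict $\|P+Q\|<2C\epsilon$.

*Step 4: conclusion.* If $X\ne\{0\}$, repeat the construction of Step 1 with any unit vector $e_0\in X$ and $G=\ker t^*$, using only that $u^*$ is a Fréchet normal. It shows that locally Lipschitz functions on $G$ are densely Fréchet subdifferentiable. For concave functions this means Fréchet differentiability. So $G$ and $X$ are Asplund.

By Steps 1–3 and Lemma 4.1, $H$ satisfies (F). Restricting Lipschitz functions to the hyperplane $H$ shows that $E$ does too. This proves (i). Finally, for a Lipschitz $w$ on $E$, apply Lemma 3.5 in the space $E$ to $w+\delta_{\overline B(x,\lambda)}$ with $\epsilon$ large. This gives a subjet of $w$ in $B(x,\lambda)$ and completes the proof of (iii). □

### 4.2. Concrete spaces

A *bump* is a nonzero real function with bounded support. The modulus of asymptotic smoothness of a norm (see [10]) is
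$$\bar\rho(t)=\sup_{\|x\|=1}\ \inf_V\ \sup_{v\in V,\ \|v\|\le t}(\|x+v\|-1),$$
where $V$ runs over the closed finite-codimensional subspaces.

**Corollary 4.3.**

(i) *A space with a $C^2$ bump is subquadratic if and only if it contains no isomorphic copy of $c_0$ or $\ell_2$.*

(ii) *A 2-smoothable space with an equivalent norm for which $\bar\rho(t)=o(t^2)$ is subquadratic.*

**Proof.** (i) Necessity follows from reflexivity and Theorem 4.2 with $X=E$. Conversely, a space that contains no copy of $c_0$ and has a bump with locally Lipschitz derivative is 2-smoothable ([8]; [7, Section V.3]).

Let $w$ be Lipschitz, and let $b$ be a $C^2$ bump supported in a given ball. Put $b^{-2}=+\infty$ where $b=0$. By Stegall's principle [16, Section 5], a proper lsc function on a reflexive space that is bounded below and has bounded domain attains its minimum after a linear perturbation. Apply this to $w+b^{-2}$. At the minimizer, $w$ is supported from below by a $C^2$ function, so it has a subjet there. Lemma 4.1 now applies.

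(ii) Work in the given equivalent norm. Let $w$ be $L$-Lipschitz with $L>0$, and let $\eta>0$. Put $s=\eta/4$ and $\psi=2L\max\{\|\cdot\|,s\}$. Choose $\delta\in(0,s/2)$ with
$$6Ls(\bar\rho(2\delta/s)+\delta^3)\le\eta\delta^2/2.$$
Let $y$ minimize $w+\psi$ within $\min\{Ls,\eta\delta^2/2\}$. Comparison with $0$ gives $\|y\|\le3s$.

If $\|y\|\le s/2$, then $\psi$ is constant on $\overline B(y,\delta)$. Otherwise the definition of $\bar\rho$ gives $V$ with $\psi(y+v)\le\psi(y)+\eta\delta^2/2$ for $v\in V$, $\|v\|\le\delta$. In both cases (F) follows. □

For $2\le p<\infty$, the norm of $L_p$ is $C^2$ away from the origin. Hence, for a closed subspace $X$ of such an $L_p$, Theorem 3.6 holds with $E=X$ exactly when $X$ contains no copy of $\ell_2$. In particular, all the results of Section 3 hold with full Fréchet subjets in $\ell_p$ for $2<p<\infty$.
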